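# Asymptotically Minimax Sketches for Two-Way and Multi-Way Contingency Tables

Claude

*Autonomous unpublished manuscript*

*How accurately can word associations be estimated if each word is sketched separately, with a fixed number of bits per document? We study this question for a fixed number of words as the corpus grows. A layered sketch has smaller error than the method of Li and Church, with no more bits, at every table with positive cells and all sampling rates below one. With three or more words, the gain can be arbitrarily large. We also prove that no other sketch has a better leading constant in two settings: locally at independent tables, and for the whole table in the worst case over all corpora.*

## 1. Introduction

We consider the problem of estimating co-occurrence counts from sketches that are computed one word at a time. Li and Church (2007) store the front of each randomly permuted postings list, build a sample contingency table, and fit it to the known document frequencies. Their main result is a formula for the large-sample variance of this procedure.

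Later work changed the sketches (Li and König 2010) and proved lower bounds up to constant factors (Pagh, Stöckel, and Woodruff 2014). Such bounds cannot tell whether a variance formula is the best possible. This paper improves the Li–Church formula and then proves matching lower bounds, with the exact constant, in the two settings just mentioned.

### 1.1 Postings, Tables, and Bits

A corpus is a 0/1 matrix with $m\ge2$ rows (words) and $D$ columns $x_1,\dots,x_D$ (documents). For $y\in\{0,1\}^m$, let $N(y)$ count the columns equal to $y$. We call the distribution $\pi=N/D$ the *table*. Word $i$ has document frequency $f_i$ and margin $p_i=f_i/D$. We write $q_i=1-p_i$.

The task is to estimate $T_g=\sum_t g(x_t)$ for a given function $g$, which we identify with its multilinear polynomial. The choice $g(y)=y_1\cdots y_m$ gives the co-occurrence count. We allow vector-valued $g$, in which case squares denote squared Euclidean norms; the vector of cell indicators gives all of $N$. For an affine function $\alpha$, the margins determine $T_\alpha$.

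A *scheme with rates* $R=(R_1,\dots,R_m)$ maps row $i$ to a sketch $K_i$ with at most $2^{R_iD}$ possible values. The maps are arbitrary and may share unlimited randomness $\omega$, independent of the corpus. The estimator $\hat T$ sees the sketches, $\omega$, and the document frequencies.

Throughout, $m$ and the rates $R_i>0$ are fixed, and $D\to\infty$. The *risk at* $\pi$ is

$$\operatorname{Risk}_\pi=\lim_{\eta\downarrow0}\ \limsup_{D\to\infty}\ \max\ \frac{\mathrm E(\hat T-T_g)^2}{D},\tag{1}$$

where the maximum is over corpora whose tables are within $\eta$ of $\pi$ in every cell. Logarithms are to base 2, and $h$ is the binary entropy function.

### 1.2 The Li–Church Baseline

Suppose word $i$ keeps its first $k_i=\lceil r_if_i\rceil$ postings. In our notation, formulas (10) and (75)–(77) of Li and Church give the variance $DV_{LC}$, where

$$V_{LC}=\Big(\frac1{\min_i r_i}-1\Big)\sigma^2,\qquad \sigma^2=\min_{\alpha\text{ affine}}\mathrm E_\pi(g-\alpha)^2.\tag{2}$$

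For the count $a$ in a two-way table $(a,b,c,d)$, we have $D\sigma^2=(1/a+1/b+1/c+1/d)^{-1}$.

This sketch reveals about $r_iD$ entries of the permuted row, and their entropy is $(r_ih(p_i)+o(1))D$. We charge the baseline only $R_i=r_ih(p_i)$ bits per document. Thus none of our gains come from storing document IDs more compactly.

### 1.3 An Improvement Based on Layers

The baseline can be improved in two ways. It cuts all sketches at the shortest one, although the longer ones still carry information about lower-order associations. It also stores entries exactly, although slightly noisy entries are much cheaper.

We divide the permuted documents into layers and store a noisy copy of each word in each layer. The quality of a copy is its *fidelity* $\lambda\in[0,1]$. For a word with margin $p=1-q\in(0,1)$, the cost per document is

$$B_p(\lambda)=h(p)-h(\delta),\qquad\text{where }\ \delta(1-\delta)=(1-\lambda)pq,\quad 0\le\delta\le\min(p,q).\tag{3}$$

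Fidelity 1 is an exact copy. At fidelity 0 nothing is stored.

A *design* is a finite list of layers with widths $w_\ell>0$, $\sum_\ell w_\ell\le1$, and fidelities $\lambda_{\ell i}$. For a set $S$ of words, its *effective sampling rate* is

$$\Lambda_S=\sum_\ell w_\ell\lambda_{\ell S},\qquad \lambda_{\ell S}=\prod_{i\in S}\lambda_{\ell i}.\tag{4}$$

The design *fits* $(p,R)$ if

$$\Lambda_{\{1,\dots,m\}}>0\qquad\text{and}\qquad\sum_\ell w_\ell B_{p_i}(\lambda_{\ell i})<R_i\ \text{ for all }i.\tag{5}$$

### 1.4 A Three-Word Example

Tables 4 and 6 of Li and Church describe a corpus with $D=65{,}536$. The words PROGRAM, HELP, and THIS occur in 5,327, 10,791, and 27,633 documents, and 1,626 documents contain all three. With $k$ postings per word, (2) gives a variance of about

$$1005\,(27{,}633/k-1)$$

for the three-way count. The sketches of the two rarer words reach further into the corpus than the sketch of THIS. Using that extra stretch gives about

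$$739\,(10{,}791/k-1)+269\,(27{,}633/k-1).$$

This is the sum in (6) below, with $\alpha$ the least-squares fit on the first two words. It is about 44% smaller at low sampling rates, and the sketches have not changed.

## 2. Outline of Results

The first result applies to all tables with positive cells. Let $X\sim\pi$. For affine $\alpha$, put $e=g-\alpha$ and

$$e_j=\mathrm E(e\mid X_1,\dots,X_j)-\mathrm E(e\mid X_1,\dots,X_{j-1}).$$

**Theorem 1.** *Let $\pi$ have margins $p$ and all cells at least $\varepsilon>0$. Let $1>r_1\ge\dots\ge r_m>0$, and define*

$$V_N=\min_{\alpha\text{ affine}}\ \sum_{j=1}^m\Big(\frac1{r_j}-1\Big)\mathrm E\,e_j^2 .\tag{6}$$

*Then $V_N\le V_{LC}$, and the following hold.*

*(a) The unmodified Li–Church sketches admit an estimator with $\operatorname{Risk}_\pi\le V_N$.*

*(b) A scheme with rates $R_i=r_ih(p_i)$ has $\operatorname{Risk}_\pi\le(1-\gamma)V_N$, where $\gamma>0$ depends only on $m$, $\varepsilon$, and the $r_i$.*

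*(c) If $r_m$ is close enough to 1, in terms of $\varepsilon$, a scheme with these rates has $\operatorname{Risk}_\pi\le CV_{LC}/\log\frac{r_m}{1-r_m}$, where $C=C(m,\varepsilon)$.*

*The schemes depend on $\pi$ only through $p$ and $\varepsilon$, and the sketches do not depend on $g$.*

Next suppose $\pi$ is *independent*, that is, a product distribution. This is the null hypothesis of the usual association tests. Expand $g=\sum_S g_S\chi_S$ in the orthonormal basis $\chi_S(y)=\prod_{i\in S}(y_i-p_i)/\sqrt{p_iq_i}$.

**Theorem 2.** *Let $\pi$ be independent, with margins $p_i\in(0,1)$. The infimum of $\operatorname{Risk}_\pi$ over all schemes with rates $R$ is*

$$\inf_{\text{designs fitting }(p,R)}\ \sum_{|S|\ge2}g_S^2\Big(\frac1{\Lambda_S}-1\Big).\tag{7}$$

The baseline (2) is the same sum with every $\Lambda_S$ replaced by $\min_i r_i$.

The last result makes no assumption about the corpus.

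**Theorem 3.** *For every $m\ge2$ and all positive rates $R$,*

$$\lim_{D\to\infty}\ \inf_{\text{schemes}}\ \max_{\text{corpora}}\ \frac1D\,\mathrm E\sum_y\big(\hat N(y)-N(y)\big)^2=2^{-m}\inf\sum_{|S|\ge2}\Big(\frac1{\Lambda_S}-1\Big),\tag{8}$$

*where the last infimum is over designs fitting $((\tfrac12,\dots,\tfrac12),R)$. For $m=2$, let $\Lambda^*$ be the supremum of $\Lambda_{\{1,2\}}$ over these designs. The minimax mean square error for the co-occurrence count $a$ is*

$$\frac D{16}\Big(\frac1{\Lambda^*}-1\Big)+o(D).\tag{9}$$

Section 3 evaluates these formulas. Section 4 proves the upper bounds, and Section 5 proves the lower bounds.

## 3. How Large Are the Gains?

Section 5.1 shows that $B_p$ is convex. Consequently,

$$B_p(\lambda)\ge B_p'(0)\lambda,\qquad B_p'(0)=\frac{pq\log(q/p)}{q-p},\qquad \Lambda_S\le\min_{i\in S}\frac{R_i}{B_{p_i}'(0)},\tag{10}$$

with $B'_{1/2}(0)=1/(2\ln2)$.

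**Multi-way counts.** At independence, (6) becomes $V_N=\sum_{|S|\ge2}g_S^2(1/\min_{i\in S}r_i-1)$. For $g=y_1y_2y_3$ and $p_1=p_2=\frac12$, this is

$$V_N=\frac{p_3^2}{16}\Big(\frac1{r_2}-1\Big)+\frac{3p_3q_3}{16}\Big(\frac1{r_3}-1\Big).$$

The baseline has $r_3$ in both terms. Hence $V_N/V_{LC}\to0$ as $q_3,r_3\to0$ with $r_2$ fixed.

**Rare words.** As $p\to0$, we have $B_p'(0)/h(p)\to1$. Fix $r_i<1$ and set $R_i=r_ih(p_i)$. By (10), the ratio of (7) to $V_N$ tends to 1 as all margins tend to zero. For rare independent words, the estimator of Theorem 1(a) is therefore nearly optimal among all sketches.

**Unequal budgets.** In (8), let $R_m\to0$ with the other rates fixed. Use one layer of fixed width in which the other words are exact. Then $\Lambda_S\sim2\ln2\cdot R_m$ for every $S$ containing $m$, which matches (10). The baseline's error at the uniform table exceeds the minimax error by a factor tending to

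$$2\ln2\cdot\frac{2^m-m-1}{2^{m-1}-1}.$$

This is 1.39 for two words and 1.85 for three, and it approaches 2.77 for large $m$.

**Equal budgets.** In (9), let $R_1=R_2=R$. At margin $\frac12$ we have $\lambda=(1-2\delta)^2$. Put

$$\kappa=\max_{0\le\delta<1/2}\frac{(1-2\delta)^4}{1-h(\delta)}.$$

Since $\lambda_1\lambda_2\le(\lambda_1^2+\lambda_2^2)/2$, we get $\Lambda^*\le\kappa R$. A single layer at a maximizer $\delta^*$ shows that $\Lambda^*=\kappa R$ for $R\le1-h(\delta^*)$. Numerically, $\kappa\approx1.0063$ and $1-h(\delta^*)\approx0.957$. In this case no sketch can improve the effective sampling rate by even 1%.

## 4. The Layered Sketch and Its Variance

### 4.1 A Noisy Copy of One Entry

Fix $p\in(0,1)$ and $\lambda\in(0,1]$, and take $\delta$ from (3). Let $U$ have the Bernoulli law $Q$ with mean $(p-\delta)/(1-2\delta)\in(0,1)$. Obtain $X$ by flipping $U$ with probability $\delta$. Then $X$ has mean $p$, and the mutual information is $I(X;U)=B_p(\lambda)$. Let $W(u\mid x)$ be the conditional law of $U$ given $X$. This is the usual test channel of binary rate-distortion theory.

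The variable $\mu=\mathrm E(X\mid U)$ satisfies $\operatorname{Cov}(\mu,X)=\operatorname{Var}\mu=pq-\delta(1-\delta)=\lambda pq$. Because $X$ is binary, it follows that $\mathrm E(\mu\mid X)=p+\lambda(X-p)$. Thus $Z=p+(\mu-p)/\lambda$, a function of $U$, satisfies

$$\mathrm E(Z\mid X)=X,\qquad\operatorname{Var}Z=\frac{pq}\lambda,\qquad\mathrm E(Z-X)^2=\frac{\delta(1-\delta)}\lambda.\tag{11}$$

The first identity holds for any input to $W$. If $p=\frac12$, then $(2Z-1)^2=1/\lambda$ always.

### 4.2 Storing the Copies

Let $I_x$ be the Kullback–Leibler divergence of $W(\cdot\mid x)$ from $Q$, so that $pI_1+qI_0=B_p(\lambda)$. If $p=\frac12$, then $I_0=I_1$. We use the channel simulation of Bennett et al. (2002), applied in short blocks.

**Lemma 1.** *Let $v\in\{0,1\}^n$. With shared randomness, there is a prefix-free message from which a string with law exactly $W^n(\cdot\mid v)$ can be recovered. Its length is at most $\sum_tI_{v_t}+o(n)$, except with probability $o(1/n)$, uniformly in $v$.*

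*Proof.* Cut $v$ into blocks of length $\beta=\lceil\sqrt{\log n}\,\rceil$, the last possibly shorter. Treat the blocks independently, and write $Q$ and $W$ also for their products over a block.

For each block, the shared randomness lists independent strings with law $Q$. The encoder draws $u$ from $W(\cdot\mid v)$ and forms the $2\times2$ table $\tau$ of $u$ against $v$ on that block. It sends the index $j$ of the first listed string with the same table. The Elias code does this in at most $\log j+2\log(1+\log j)+1$ bits. Both $Q$ and $W(\cdot\mid v)$ are constant on the strings with a given table, so the selected string has law $W(\cdot\mid v)$.

Given $\tau$, the index is geometric with success probability

$$Q(\tau)=W(\tau\mid v)\prod_t\frac{Q(u_t)}{W(u_t\mid v_t)}.$$

There are at most $(\beta+1)^2$ possible tables, so Jensen's inequality gives

$$\mathrm E\log j\le\sum_{t\in\text{block}}I_{v_t}+2\log(\beta+1).$$

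Also $Q(\tau)\ge2^{-O(\beta)}$. The block's code length therefore has mean at most $\sum_{t\in\text{block}}I_{v_t}+O(\log\beta)$ and fourth moment $O(\beta^4)$.

The total length has mean at most $\sum_tI_{v_t}+o(n)$ and fourth central moment $O(n^2\beta^4)$. It exceeds its mean by $n^{7/8}$ with probability $O(\beta^4n^{-3/2})$. ∎

Now take a design that fits $(p,R)$. Permute the documents at random, and give layer $\ell$ a stretch of $n_\ell=\lfloor w_\ell D\rfloor$ positions. Call word $i$ *active* in layer $\ell$ if $\lambda_{\ell i}>0$. Store each active word by Lemma 1, with independent randomness for each word and layer. A sketch that would exceed its budget reports an overflow instead.

Overflow has probability $o(1/D)$ in two cases:

- **The margins converge to $p$.** By Hoeffding's inequality for sampling without replacement, the fraction of ones in each layer is within $D^{-1/3}$ of $f_i/D$, except with probability $o(1/D)$. Lemma 1 and the strict inequalities in (5) then apply.
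- **All $p_i$ equal $\frac12$.** Here $I_0=I_1$, so the length bound holds for every corpus.

### 4.3 The Estimator

Choose an affine $\alpha$ and multilinear polynomials $F_\ell$ with $\sum_\ell F_\ell=e=g-\alpha$. Each $F_\ell$ may involve only the words active in layer $\ell$. Let $Z_t$ be the vector of noisy copies at position $t$, and set

$$\hat T=T_\alpha+\sum_\ell\frac D{n_\ell}\sum_{t\in\text{layer }\ell}F_\ell(Z_t).\tag{12}$$

On overflow, output 0.

**Lemma 2.** *Let the tables converge to $\pi$. Suppose that $\pi$ has margins $p$, or that all $p_i=\frac12$. Then*

$$\frac{\mathrm E(\hat T-T_g)^2}D\longrightarrow\sum_\ell\frac{\operatorname{Var}F_\ell(Z)}{w_\ell}-\operatorname{Var}e(X),\tag{13}$$

*where $X\sim\pi$ and $Z$ is its noisy copy in layer $\ell$.*

*Suppose further that $\alpha$ and the $F_\ell$ depend continuously on the table, over the tables with all cells at least $\varepsilon$, and that $\pi$ is such a table. Then the same limit is attained without knowing $\pi$.*

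*Proof.* All estimates are $O(D)$, so overflow changes the mean square error by $o(D)$. We ignore it.

Given the permutation, all noisy entries are independent. By (11) and multilinearity, $F_\ell(Z_t)$ is unbiased for the value of $F_\ell$ at the document in position $t$. Hence $\hat T$ is unbiased. With $X$ drawn from the corpus's own table, the noise contributes $\sum_\ell(D^2/n_\ell)\,\mathrm E\operatorname{Var}(F_\ell(Z)\mid X)$ to the variance. The noiseless averages over layers $\ell$ and $\ell'$ have covariance

$$\frac D{D-1}\Big(\frac{\mathbf 1\{\ell=\ell'\}}{n_\ell}-\frac1D\Big)\operatorname{Cov}\big(F_\ell(X),F_{\ell'}(X)\big).$$

Adding the two contributions gives (13). Only $n_\ell/D\to w_\ell$ was used.

For the second claim, (5) provides a layer in which all words are active. Average the multilinear cell indicators at $Z_t$ over this layer. Project the result onto the compact convex set of tables with cells at least $\varepsilon$, and use the coefficients belonging to the projected table. They are bounded and converge in probability to the coefficients at $\pi$, so they also converge in $L^4$.

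The error $\hat T-T_g$ is a linear combination, with these coefficients, of the errors in estimating single monomials from single layers. By Hoeffding's inequalities, each such error has fourth moment $O(D^2)$. Cauchy–Schwarz shows that substituting the estimated coefficients changes $\hat T$ by $o(\sqrt D)$ in $L^2$. ∎

A bound along every sequence of corpora with tables converging to $\pi$ is a bound on (1), by a diagonal argument.

### 4.4 Proof of Theorem 1

The $e_j$ are orthogonal, and $\sum_j\mathrm Ee_j^2=\operatorname{Var}e$. Taking the least-squares $\alpha$ in (6) gives $V_N\le V_{LC}$.

Normalize $\alpha$ by $\mathrm Ee=0$. The objective in (6) is at least $(1/r_1-1)\operatorname{Var}e$, so it is a strictly convex quadratic in the nonconstant coefficients of $\alpha$. Its minimizer and the resulting $e_j$ are continuous in the table, as Lemma 2 requires. The same holds for the least-squares $\alpha$.

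Given $1\ge\rho_1\ge\dots\ge\rho_m>\rho_{m+1}=0$, let layer $j$ have width $w_j=\rho_j-\rho_{j+1}$ and active words $1,\dots,j$. Omit empty layers. Place the layers in the order $m,\dots,1$, so that word $i$ is active on a prefix of width $\rho_i$. Put

$$F_j=w_j\sum_{i\le j}\frac{e_i}{\rho_i}.$$

Since $\sum_{j\ge i}w_j=\rho_i$,

$$\sum_jF_j=e,\qquad\sum_j\frac{\operatorname{Var}F_j(X)}{w_j}=\sum_i\frac{\mathrm Ee_i^2}{\rho_i}.\tag{14}$$

*Part (a).* Take $\rho_i=r_i$ and exact copies, but end the prefix of word $i$ at position $\lfloor(r_i-D^{-1/3})D\rfloor$. By Hoeffding's inequality, this prefix holds fewer than $k_i$ postings, except with probability $o(1/D)$. The Li–Church sketch then reveals the whole prefix. Treat the exceptional event as an overflow. Equations (13) and (14) give $V_N$.

*Part (b).* Use the same $\delta\in(0,\varepsilon/2]$ for every active word. Since $p_iq_i\ge\varepsilon$, all active fidelities are at least $\frac12$. By (11), $|Z_i|\le3$ and $\mathrm E(Z_i-X_i)^2\le2\delta$.

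A multilinear $F$ has squared Lipschitz constant on $[-3,3]^m$ at most $C'(m,\varepsilon)\operatorname{Var}F(X)$. Indeed, its nonconstant coefficients are bounded by a multiple of its range on $\{0,1\}^m$, and its variance is at least $\varepsilon/2$ times the squared range. Therefore

$$\operatorname{Var}F(Z)=\operatorname{Var}F(X)+\mathrm E\big(F(Z)-F(X)\big)^2\le(1+C\delta)\operatorname{Var}F(X).$$

Take $\rho_i=\min\{1,r_i(1+h(\delta))\}$. The design fits, because $h(p_i)\le1$ implies

$$\rho_i\big(h(p_i)-h(\delta)\big)\le r_ih(p_i)\big(1-h(\delta)^2\big)<R_i.$$

By (13) and (14),

$$\operatorname{Risk}_\pi\le\sum_i\Big(\frac{1+C\delta}{\rho_i}-1\Big)\mathrm Ee_i^2.\tag{15}$$

Since $h(\delta)/\delta\to\infty$ as $\delta\to0$, we can choose $\delta$ with $C\delta<h(\delta)$ and $r_1(1+h(\delta))\le1$. Each coefficient in (15) is then strictly smaller than $1/r_i-1$. This proves (b).

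*Part (c).* Choose $\delta$ with $h(\delta)=1/r_m-1$, and take the least-squares $\alpha$. All $\rho_i$ equal 1, so (15) gives

$$\operatorname{Risk}_\pi\le C\delta\sigma^2=CV_{LC}\,\frac{\delta}{h(\delta)}.$$

Finally, $h(\delta)\ge\delta\log(1/\delta)\ge\delta\log(1/h(\delta))$. ∎

### 4.5 The Upper Bounds in Theorems 2 and 3

Take any design that fits. Let $\alpha=\sum_{|S|\le1}g_S\chi_S$, and put

$$F_\ell=\sum_{|S|\ge2}g_S\,\xi_{\ell S}\,\chi_S,\qquad\xi_{\ell S}=\frac{w_\ell\lambda_{\ell S}}{\Lambda_S}.$$

Terms with $\lambda_{\ell S}=0$ vanish and are omitted. We have $\sum_\ell\xi_{\ell S}=1$ and $\sum_\ell\xi_{\ell S}^2/(w_\ell\lambda_{\ell S})=1/\Lambda_S$.

At an independent table, the $\chi_S(Z)$ are orthogonal with variances $1/\lambda_{\ell S}$, by (11). Thus (13) equals the sum in (7).

For Theorem 3, take all $p_i=\frac12$ and an arbitrary table $\pi$. First let $g=\chi_S$ with $|S|\ge2$, and write $s=\mathrm E_\pi\chi_S$. Since $\chi_S(X)^2=1$ and $\chi_S(Z)^2=1/\lambda_{\ell S}$ identically, (13) equals

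$$\frac1{\Lambda_S}-s^2\sum_\ell\frac{\xi_{\ell S}^2}{w_\ell}-(1-s^2)\le\frac1{\Lambda_S}-1.$$

The inequality uses $\sum_\ell\xi_{\ell S}^2/w_\ell\ge1/\sum_\ell w_\ell\ge1$. The bound is uniform over corpora, because every sequence of tables has a convergent subsequence.

Now $N(y)=2^{-m}\sum_S\chi_S(y)T_{\chi_S}$, and the terms with $|S|\le1$ are known. Substituting the estimates and applying Parseval's identity gives the upper bound in (8). For $m=2$, the error in $a$ is one quarter of the error in $T_{\chi_{\{1,2\}}}$, which gives the upper bound in (9).

## 5. How Well Can Any Sketch Do?

An arbitrary sketch may mix many documents together, so it has no visible layers. We will extract a design from it. The fidelities will be the eigenvalues of a covariance matrix.

### 5.1 The Cost of the Eigenvalues

Define $\psi$ on $[0,\frac14]$ by $\psi(\delta(1-\delta))=h(\delta)$. It expresses the entropy of a bit in terms of its variance. With $s=\sqrt{1-4v}$,

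$$\psi'(v)=\frac2{\ln2}\sum_{j\ge0}\frac{s^{2j}}{2j+1},\qquad v\psi'(v)=\frac1{2\ln2}\Big(1-\sum_{j\ge1}\frac{2s^{2j}}{4j^2-1}\Big).$$

The first identity shows that $\psi$ is increasing and concave. In particular, $B_p(\lambda)=h(p)-\psi((1-\lambda)pq)$ is convex. The second shows that $v\psi'(v)$ is increasing, so $u\mapsto\psi(\exp u)$ is convex. These properties persist if we extend $\psi$ along its tangent beyond $\frac14$.

**Lemma 3.** *Let $Y$ consist of $n$ independent Bernoulli$(p)$ bits, and let $K$ be a function of $Y$. Put $\mu=(\mathrm E(Y\mid K)-p\mathbf 1)/\sqrt{pq}$ and $M=\mathrm E\mu\mu^{\mathsf T}$. The eigenvalues $\lambda_j$ of $M$ lie in $[0,1]$, and*

$$\sum_jB_p(\lambda_j)\le H(K).$$

*Proof.* The residual $E=Y-\mathrm E(Y\mid K)$ has covariance matrix $\Sigma=pq(I-M)$. Hence $0\preceq M\preceq I$.

Gram–Schmidt orthogonalization of $E_1,\dots,E_n$ gives $\Sigma=LL^{\mathsf T}$ with $L$ lower triangular. Here $L_{tt}^2$ is the mean square error of the best linear prediction of $E_t$ from $E_1,\dots,E_{t-1}$. Adding $\mathrm E(Y_t\mid K)$ to that prediction gives a prediction of $Y_t$ from $K$ and $Y_{<t}$. Thus $\mathrm E\operatorname{Var}(Y_t\mid K,Y_{<t})\le L_{tt}^2$. By the chain rule, concavity, and monotonicity,

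$$H(Y\mid K)=\sum_t\mathrm E\,\psi\big(\operatorname{Var}(Y_t\mid K,Y_{<t})\big)\le\sum_t\psi(L_{tt}^2).$$

We now use Weyl's majorant theorem (Bhatia 1997, Theorem II.3.6). Let $\phi\ge0$ be continuous on $[0,\infty)$, with $\phi(\exp u)$ convex and increasing. Then, for any square matrix, the sum of $\phi$ over the moduli of the eigenvalues is at most its sum over the singular values.

Apply this to $L$ with $\phi(u)=\psi(u^2)$. The eigenvalues of $L$ are the $L_{tt}$, and its squared singular values are the $pq(1-\lambda_j)$. We obtain

$$H(Y\mid K)\le\sum_j\psi\big(pq(1-\lambda_j)\big)=nh(p)-\sum_jB_p(\lambda_j).$$

Since $H(K)=nh(p)-H(Y\mid K)$, the lemma follows. ∎

### 5.2 Combining Several Words

The next inequality is a standard fact about entrywise products. We include a short proof.

**Lemma 4.** *Let $M_1,\dots,M_k$, $k\ge2$, be positive semidefinite $n\times n$ matrices. Let $M_i$ have eigenvalues $\lambda_{1i}\ge\dots\ge\lambda_{ni}$. Then*

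$$\sum_{t,t'}\prod_iM_i(t,t')\le\sum_j\prod_i\lambda_{ji}.$$

*Proof.* First take orthogonal projections $P_i$. The entrywise product $P_2\circ\dots\circ P_k$ is a principal submatrix of the projection $P_2\otimes\dots\otimes P_k$, so it is at most $I$. The left side is therefore

$$\operatorname{tr}\big(P_1(P_2\circ\dots\circ P_k)\big)\le\operatorname{rank}P_1.$$

By symmetry, it is at most $\min_i\operatorname{rank}P_i$.

In general, $M_i=\int_0^\infty P_i(u_i)\,du_i$, where $P_i(u_i)$ projects onto the eigenvectors with eigenvalues above $u_i$. The smallest of the ranks equals $\#\{j:\lambda_{ji}>u_i\text{ for all }i\}$. Integrating over $u_1,\dots,u_k$ gives the result. ∎

### 5.3 The Fisher Information

Fix a scheme, an independent table $\pi$, and $0<\eta<\frac12$. Append $f_i$ to $K_i$, so that $K_i$ has at most $(D+1)2^{R_iD}$ values. From here on, sums over $S$ are restricted to $|S|\ge2$.

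Consider the tables

$$\pi_\theta=\pi\cdot\Big(1+\sum_S\theta_S\chi_S\Big).$$

Draw the $\theta_S$ independently from the density proportional to $(\theta_0^2-u^2)^2$ on $[-\theta_0,\theta_0]$. Choose $\theta_0>0$ so small that $|\sum_S\theta_S\chi_S|\le\eta$ always. This density has mean zero and finite Fisher information $J_0$, independent of $D$. Given $\theta$, draw the $D$ documents independently from $\pi_\theta$.

For a direction $\zeta=(\zeta_S)$, let $J(\zeta)$ be the Fisher information of $(K_1,\dots,K_m,\omega)$ in that direction, averaged over $\theta$.

**Lemma 5.** *For every sufficiently large $D$, there is a design fitting $(p,R)$ such that, for all $\zeta$,*

$$J(\zeta)+J_0|\zeta|^2\le(1-\eta)^{-3}D\sum_S\Lambda_S\zeta_S^2.$$

*Proof.* We first reduce to independence, adapting the correlation-shifting idea of Hadar et al. (2019). Fix $\theta$. Then $\nu=\pi\cdot(1+\eta^{-1}\sum_S\theta_S\chi_S)$ is a probability distribution, and for small $s$,

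$$\pi_{\theta+s\zeta}=(1-\eta)\,\pi\cdot\Big(1+\frac s{1-\eta}\sum_S\zeta_S\chi_S\Big)+\eta\nu.$$

Generate each document from this mixture, and call it *free* if it comes from the first component. Let $G$ consist of $\omega$, the set of free documents, and the contents of all other documents. The law of $G$ does not depend on $s$ or $\zeta$. At $s=0$, the score of the complete data is

$$(1-\eta)^{-1}\sum_S\zeta_S\sum_{t\text{ free}}\chi_S(x_t).$$

The score of the observations is its conditional expectation. Conditioning on $G$ as well can only increase the second moment.

Given $G$, at $s=0$, the free parts of the $m$ rows are independent Bernoulli vectors, and $K_i$ is a function of the $i$th. Define $\mu_i$ and $M_i$ as in Lemma 3. Let $\lambda_{ji}$ be the eigenvalues of $M_i$ in decreasing order. The rows remain independent given the sketches, so the conditional score is

$$(1-\eta)^{-1}\sum_S\zeta_S\sum_{t\text{ free}}\prod_{i\in S}\mu_{it}.$$

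The vectors $\mu_i$ are independent with mean zero, so terms with different $S$ are orthogonal. The inner sum for $S$ has second moment $\sum_{t,t'}\prod_{i\in S}M_i(t,t')$. Lemmas 4 and 3 now give

$$J(\zeta)\le(1-\eta)^{-2}\sum_S\zeta_S^2\ \mathrm E\sum_j\prod_{i\in S}\lambda_{ji},\qquad\mathrm E\sum_jB_{p_i}(\lambda_{ji})\le R_iD+\log(D+1),\tag{16}$$

where the expectations are over $\theta$ and $G$.

Put mass $1/D$ at each point $(\lambda_{j1},\dots,\lambda_{jm})$, and average over $\theta$ and $G$. This gives a measure on $[0,1]^m$ of mass at most 1. By Carathéodory's theorem, some finitely supported measure has the same mass and the same integrals of the finitely many continuous functions in (16). Regard its atoms as layers.

Multiply their widths by $1-\eta$. Then add one layer with all fidelities 1 and width $w_0=\frac\eta2\min(1,R_1,\dots,R_m)$. The total width is at most 1, and word $i$ costs at most $(1-\eta/2)R_i+o(1)$. So the design fits for large $D$. By (16),

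$$J(\zeta)\le(1-\eta)^{-3}D\sum_S(\Lambda_S-w_0)\zeta_S^2.$$

The lemma follows once $Dw_0\ge J_0$. ∎

### 5.4 The Lower Bounds in Theorems 2 and 3

The total of the affine part of $g$ is known, so assume $g=\sum_Sg_S\chi_S$ with $|S|\ge2$. Then $\sigma^2=\sum_Sg_S^2$. Let $\Phi$ be the infimum of $\sum_Sg_S^2/\Lambda_S$ over fitting designs, so that (7) equals $\Phi-\sigma^2$. Clipping $\hat T$ to the range of $T_g$, coordinate by coordinate, does not increase the error. We may thus assume $\hat T=O(D)$.

In the random model of Section 5.3, define

$$\tau=\sum_Sg_S\theta_S,\qquad\hat\tau=\hat T/D,\qquad\bar\tau=T_g/D,\qquad\tau^*=\mathrm E(\tau\mid\text{corpus},\omega).$$

For scalar $g$, the van Trees inequality (Gill and Levit 1995) states that

$$\mathrm E(\hat\tau-\tau)^2\ge\frac{(\sum_Sg_S\zeta_S)^2}{J(\zeta)+J_0|\zeta|^2}.\tag{17}$$

To verify it here, multiply $\hat\tau-\tau$ by the derivative in direction $\zeta$ of the log joint density. Integration by parts shows that the product has mean $\sum_Sg_S\zeta_S$, and Cauchy–Schwarz gives (17). The integration is valid because, given $\omega$, the likelihood is a polynomial in $\theta$, and the prior vanishes on the boundary.

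Take $\zeta_S=g_S/\Lambda_S$, with the design of Lemma 5. That design does not depend on $g$, so we may sum over the coordinates of a vector-valued $g$. This yields

$$D\,\mathrm E(\hat\tau-\tau)^2\ge(1-\eta)^3\Phi.\tag{18}$$

It remains to pass from the parameter $\tau$ to the actual count $\bar\tau$. Given $\theta$, the average $\bar\tau$ is unbiased for $\tau$. The prior mean of $\pi_\theta$ is $\pi$, so $D\,\mathrm E(\bar\tau-\tau)^2\le\sigma^2$.

The whole corpus has Fisher information at most $D|\zeta|^2/(1-\eta)$, because $\pi_\theta\ge(1-\eta)\pi$. Apply (17) to the whole corpus with $\zeta_S=g_S$. For large $D$,

$$(1-2\eta)\sigma^2\le D\,\mathrm E(\tau^*-\tau)^2\le D\,\mathrm E(\bar\tau-\tau)^2\le\sigma^2.\tag{19}$$

The difference $\tau-\tau^*$ is orthogonal to every function of the corpus and $\omega$. Therefore (18) and (19) imply

$$D\,\mathrm E(\hat\tau-\tau^*)^2\ge(1-\eta)^3\Phi-\sigma^2,\qquad D\,\mathrm E(\bar\tau-\tau^*)^2\le2\eta\sigma^2.$$

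By the triangle inequality in $L^2$,

$$\Big(\frac{\mathrm E(\hat T-T_g)^2}D\Big)^{1/2}\ge\big((1-\eta)^3\Phi-\sigma^2\big)_+^{1/2}-\sigma\sqrt{2\eta}.\tag{20}$$

The random corpus has its table within $2\eta$ of $\pi$, except with probability exponentially small in $D$. Errors are $O(D)$, so some corpus in this neighborhood satisfies (20), up to $o(1)$. This holds for all large $D$, uniformly over schemes. Letting $\eta\to0$ proves Theorem 2.

For Theorem 3, apply (20) at the uniform table. The vector of cell indicators has $g_S^2=2^{-m}$ for every $S$, which gives (8). The function $y_1y_2$ has $g_{\{1,2\}}^2=1/16$, which gives (9). ∎

### 5.5 What Remains Open?

We have not determined the optimal risk at an individual dependent table. Theorem 1 improves on the baseline there, but sketches built for strong associations, such as odd sketches (Mitzenmacher, Pagh, and Pham 2014), may do much better.

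Our results also concern bits at fixed positive rates. They do not give the best constant for sets of bounded size in an unbounded universe. We have not optimized running time or the amount of shared randomness.

## 6. Related Work: Comparison with Other Sketches

### 6.1 Sketches for Set Intersection

Broder (1997) introduced the sketches on which Li and Church built. Later variants include $b$-bit minwise hashing (Li and König 2010), SetSketch (Ertl 2021), and priority sampling for inner products (Daliri et al. 2024). Pagh, Stöckel, and Woodruff (2014) gave space bounds up to constant factors for two sets, and nearly matching bounds for more.

Once stored in $R_iD$ bits, each of these methods is a scheme in our sense. None can have a smaller leading constant in the settings of Theorems 2 and 3.

Cohen and Kaplan (2009) and Ting (2016) also recover information that simpler estimators discard. The nested structure in Theorem 1(a) is the classical monotone missing-data pattern (Anderson 1957; Chen and Fienberg 1974). We apply it to postings with known margins.

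### 6.2 Estimation from Compressed Data

Estimation from rate-distortion codes is due to Zhang and Berger (1988) and Han and Amari (1995). Our noisy copies follow their approach, and the correction (11) is that of randomized response (Warner 1965). Chandar and Tchamkerten (2014) observed that lossy codes can be more informative than raw coordinates. Ordentlich and Polyanskiy (2024) combine quantization with dropping coordinates, and prove this optimal for products of large Gaussian matrices.

Amari (2011) asked whether sending the first letters of two binary sources is optimal, and studied the question for linear-threshold encoders. Chen, Watanabe, and Yu (2026) found the largest Fisher information when each of two uniform sources is compressed to one bit. Hadar et al. (2019) obtained the sharp constant $1/(2\ln2)$ when the estimating party holds one source in full and the data are unlimited. The two-word limit for unequal budgets in Section 3 agrees with their constant.

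The main new step here is the lower bound. It allows all $m$ rows to be compressed, by arbitrary encoders, at arbitrary positive rates, and it includes the finite-population term. To our knowledge, formulas (7) and (8) were not previously known.

## 7. Conclusion

The Li–Church variance uses one sampling rate, the smallest, for every interaction among the words. Layered sketches give each set of words its own effective rate, and raise these rates by storing noisy entries. For large corpora, this lowers the error at every table with positive cells and all sampling rates below one, without using more bits. At independent tables, and for the whole table in the worst case, layered sketches approach the best leading constant that any sketch can have.
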